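# Two-Sided Bounds for the Joint Distribution Function of Partial Sums of Poisson, Geometric and Binomial Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint c.d.f. $F$ of partial sums of independent random variables, which Liu and Prékopa bounded from below by the product of its marginals. For Poisson summands with arbitrary parameters, and for geometric summands with a common parameter, we improve this in two directions. First, $F$ is at most the product raised to the power $1/\kappa$, where $\kappa$ is the largest eigenvalue of the correlation matrix. We determine all exponents for which such a bound holds at every scale of the parameters. Second, $F$ majorizes the c.d.f. of every vector of the same kind that has a totally balanced incidence matrix, the same marginals and no larger covariances. This yields a strictly better lower bound unless the sums are independent. For binomial summands with a common success probability $p$, the upper bound holds with exponent $(1-p)/(8\kappa)$, while the new lower bound fails. For arbitrary independent 0-1 summands we prove an upper bound whose exponent depends on the thresholds.

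**Keywords:** Probabilistic constraints, multivariate Poisson distribution, Harris inequality, Brascamp–Lieb inequality, Slepian inequality.

**AMS subject classification:** 60E15, 90C15

## 1 Introduction

Our starting point is the probabilistic constrained problem

$$\min\ c^Tx\quad\text{subject to}\quad \mathbf P(Tx\ge Y)\ge\alpha,\quad Mx\ge b,\quad x\ge0, \tag{1}$$

where $0<\alpha<1$ and the components of $Y$ are partial sums of independent random variables $X_1,\dots,X_r$:

$$Y_i=\sum_{k=1}^r a_{ik}X_k=\sum_{k\in S_i}X_k,\qquad i=1,\dots,m. \tag{2}$$

Here $A=(a_{ik})$ is a 0-1 matrix with no zero row, and $S_i=\{k\mid a_{ik}=1\}$. Let $F$ be the c.d.f. of $Y$ and $F_i$ that of $Y_i$.

Liu and Prékopa [12, Theorems 3.1–3.3] proved, for 0-1 valued, binomial and Poisson summands, that

$$F(y)\ge\prod_{i=1}^mF_i(y_i). \tag{3}$$

They then replaced $F$ in (1) by the product. Inequality (3) is an instance of the inequality of Harris [7]. It does not say how much the replacement loses, and it makes no use of the covariances.

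Two general bounds go in the opposite direction. Finner (1992) proved an inequality which gives

$$F(y)\le\prod_iF_i(y_i)^{\theta_i}\quad\text{for all }y \tag{4}$$

whenever $\sum_ia_{ik}\theta_i\le1$ for every $k$ [6]. In particular, one can take $\theta_i=1/d$, where $d$ is the largest column sum of $A$. Riordan and Warnke (2015) extended the inequality of Janson [10] to arbitrary increasing events $V_i$ of a product space [14, Theorem 1]. Their result gives

$$\mathbf P(\text{no }V_i\text{ occurs})\le\exp\Big(-\frac{\beta^2}{\beta+\Delta}\Big), \tag{5}$$

where $\beta=\sum_i\mathbf P(V_i)$ and $\Delta$ is the sum of $\mathbf P(V_i\cap V_j)$ over ordered pairs $i\ne j$ of dependent events. Both bounds are weak if one small summand is shared by all the $Y_i$.

More is known for normal vectors. Chen, Dafnis and Paouris (2015) proved a Hölder inequality, equivalent to the geometric Brascamp–Lieb inequality, whose exponents are determined by the covariance matrix [4]. For Poisson variables its analogue is false for general functions. Nourdin, Peccati and Yang (2020) showed that hypercontractivity, which is the case of two functions, survives for nonincreasing functionals, with a weaker exponent than the normal one [13].

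As to lower bounds, Slepian (1962) showed that a normal c.d.f. with given marginals increases with the covariances [16]. Samorodnitsky and Taqqu [15] and Bäuerle, Blatter and Müller [2] gave versions for infinitely divisible vectors under conditions on the whole Lévy measure. Kızıldemir and Privault [11] obtained supermodular ordering from covariances alone when both vectors belong to one tree-based family.

Let $\kappa$ be the largest eigenvalue of the correlation matrix of $Y$. In Section 2 we assume that the summands are Poisson, or geometric with a common parameter, and prove that

$$\prod_iF_i(y_i)\ \le\ F'(y)\ \le\ F(y)\ \le\ \prod_iF_i(y_i)^{1/\kappa}. \tag{6}$$

Here $F'$ is the c.d.f. of any vector of the same kind with a totally balanced matrix, the same marginals and no larger covariances. The last inequality is part of our main result, Theorem 2.1: for nonincreasing functions, the admissible Hölder exponents are exactly those of the normal case. We have $\kappa\le d$, and $\kappa$ can stay bounded while $d\to\infty$. To our knowledge, the second and third inequalities in (6) are new.

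In Section 3 we prove an upper bound for arbitrary independent 0-1 summands, with an exponent depending on $y$. When the summands are identically distributed, we also give an exponent that does not depend on $y$. Section 4 contains examples, some of which show the limits of the results.

## 2 The case of Poisson and geometric random variables

Fix numbers $\nu_1>0$ and $\nu_2,\nu_3,\ldots\ge0$ with $\sum_zz^2\nu_z<\infty$. In this section $X_k$ has a parameter $\lambda_k>0$ and generating function

$$\mathbf E\,w^{X_k}=\exp\Big(\lambda_k\sum_{z\ge1}\nu_z(w^z-1)\Big). \tag{7}$$

The choice $\nu=(1,0,0,\dots)$ gives the Poisson distributions. The choice $\nu_z=q^z/z$, with $0<q<1$, gives the negative binomial distributions, which for $\lambda_k=1$ are geometric. Shifting the $X_k$ by constants affects none of the inequalities.

We realize $X_k$ as $X_k(1)$, where the $X_k(t)$ are independent processes that start at 0 and jump by $z$ at rate $\lambda_k\nu_z$. Put $Y(t)=AX(t)$, let $a_k$ be the $k$th column of $A$, and write

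$$\lambda(S)=\sum_{k\in S}\lambda_k,\qquad \sigma_{ij}=\lambda(S_i\cap S_j),\qquad \mu_i=\sigma_{ii},\qquad \rho_{ij}=\frac{\sigma_{ij}}{\sqrt{\mu_i\mu_j}}. \tag{8}$$

Since $\operatorname{Cov}(Y_i,Y_j)=\sigma_{ij}\sum_zz^2\nu_z$, the matrix $R=(\rho_{ij})$ is the correlation matrix of $Y$. For positive numbers $\theta_1,\dots,\theta_m$, let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_m)$.

### 2.1 The upper bound

We need two lemmas. The first turns a quadratic inequality into an exponential one, by a truncation familiar from interpolation between $L^1$ and $L^2$.

**Lemma 2.1.** *Let $s_{ik}\in[0,\infty]$. Suppose that for every $h>0$ the numbers $v_{ik}=\min(s_{ik},h)$ satisfy*

$$\sum_k\lambda_k\Big(\sum_i\theta_iv_{ik}\Big)^2\le\sum_k\lambda_k\sum_i\theta_iv_{ik}^2. \tag{9}$$

*Then*

$$\sum_k\lambda_k\Big(1-e^{-\sum_i\theta_is_{ik}}\Big)\ge\sum_k\lambda_k\sum_i\theta_i\big(1-e^{-s_{ik}}\big). \tag{10}$$

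*Proof.* Define $g_h(s)=\max_{0\le v\le s}(hv-v^2/2)$. The maximum is attained at $v=\min(s,h)$. We have $g_h(0)=0$ and $g_h'(s)=(h-s)_+$. Since $\int_0^\infty(h-s)_+e^{-h}dh=e^{-s}$, it follows that

$$\int_0^\infty g_h(s)e^{-h}\,dh=1-e^{-s},\qquad0\le s\le\infty. \tag{11}$$

The number $w_k=\sum_i\theta_iv_{ik}$ lies between 0 and $\sum_i\theta_is_{ik}$. Hence, by (9),

$$\begin{aligned}\sum_k\lambda_kg_h\Big(\sum_i\theta_is_{ik}\Big)&\ge\sum_k\lambda_k\Big(hw_k-\frac{w_k^2}2\Big)\\&\ge\sum_k\lambda_k\sum_i\theta_i\Big(hv_{ik}-\frac{v_{ik}^2}2\Big)=\sum_k\lambda_k\sum_i\theta_ig_h(s_{ik}).\end{aligned}$$

Multiplying by $e^{-h}$ and integrating, we obtain (10) from (11). □

**Lemma 2.2.** *Let $X_1,\dots,X_r$ be any independent nonconstant random variables with finite variances, and let $R$ be the correlation matrix of $Y=AX$. Suppose that, for every $N$, the sum of $N$ independent copies of $Y$ satisfies (4). Then the largest eigenvalue $\gamma$ of $\Theta^{1/2}R\Theta^{1/2}$ is at most 1.*

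*Proof.* By the central limit theorem, a centered normal vector $G$ with covariance matrix $R$ satisfies (4). This vector is the image of a standard normal vector under a nonnegative matrix, so $\mathbf P(G\le0)>0$.

By the Perron–Frobenius theorem, $\gamma$ has a unit eigenvector $e\ge0$. For $w=\Theta^{1/2}e$ we have

$$Rw\ge0,\qquad w^TRw=\gamma,\qquad \sum_i\theta_i(Rw)_i^2=\gamma^2.$$

Choose $C$ so that $\delta=\mathbf P(G\le0,\ w^TG\ge-C)>0$. For $t>0$, the formula for shifting a normal distribution gives

$$\mathbf P(G\le-tRw)=\mathbf E\big[e^{tw^TG-t^2\gamma/2}\mathbf 1\{G\le0\}\big]\ge\delta e^{-tC-t^2\gamma/2}.$$

On the other hand, (4) and the normal tail bound show that this probability is at most $e^{-t^2\gamma^2/2}$. Letting $t\to\infty$, we get $\gamma^2\le\gamma$. □

**Theorem 2.1.** *Let $X_1,\dots,X_r$ be independent with distributions (7), and let $\theta_1,\dots,\theta_m>0$. The following statements are equivalent.*

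*(a) The largest eigenvalue of $\Theta^{1/2}R\Theta^{1/2}$ is at most 1.*

*(b) For all nonnegative nonincreasing functions $f_1,\dots,f_m$ on $\mathbf Z_+$,*

$$\mathbf E\prod_if_i(Y_i)^{\theta_i}\le\prod_i\big(\mathbf Ef_i(Y_i)\big)^{\theta_i}. \tag{12}$$

*(c) Inequality (4) holds for the parameters $N\lambda_1,\dots,N\lambda_r$, for every positive integer $N$.*

*Proof.* The substitution $w_i=\sqrt{\theta_i\mu_i}\,v_i$ in the quadratic form of $\Theta^{1/2}R\Theta^{1/2}$ shows that (a) is equivalent to

$$\sum_k\lambda_k\Big(\sum_ia_{ik}\theta_iv_i\Big)^2\le\sum_i\theta_i\mu_iv_i^2\quad\text{for all }v\in\mathbf R^m. \tag{13}$$

*(a) implies (b).* We use the semigroup method, as in [1] and [4]. The $f_i$ are bounded. By adding a small constant, we may assume that they are also bounded away from 0. For $0\le t\le1$ and $x\in\mathbf Z_+^m$, define

$$u_i(t,x_i)=\mathbf Ef_i\big(x_i+Y_i(1-t)\big),\qquad \Phi(t,x)=\prod_iu_i(t,x_i)^{\theta_i},$$

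$$s_i(z)=\ln u_i(t,x_i)-\ln u_i(t,x_i+z).$$

Since $f_i$ is nonincreasing, $s_i(z)\ge0$. The process $Y_i(t)$ jumps by $z$ at rate $\mu_i\nu_z$, so the backward equation reads

$$\partial_t\ln u_i=\mu_i\sum_z\nu_z\big(1-e^{-s_i(z)}\big).$$

We also have $\Phi(t,x+za_k)=\Phi(t,x)\,e^{-\sum_ia_{ik}\theta_is_i(z)}$. The functions $\Phi$ and $\partial_t\Phi$ are bounded, and the total jump rate is finite. Therefore

$$\frac d{dt}\mathbf E\,\Phi(t,Y(t))=\mathbf E\bigg[\Phi\sum_z\nu_z\bigg\{\sum_i\theta_i\mu_i\big(1-e^{-s_i(z)}\big)-\sum_k\lambda_k\Big(1-e^{-\sum_ia_{ik}\theta_is_i(z)}\Big)\bigg\}\bigg],$$

where the integrand is evaluated at $x=Y(t)$.

Fix $t,x,z$ and put $s_{ik}=a_{ik}s_i(z)$. Condition (9) is then (13) with $v_i=\min(s_i(z),h)$. By Lemma 2.1, the expression in braces is nonpositive. Thus $\mathbf E\,\Phi(1,Y(1))\le\Phi(0,0)$, which is (12).

*(b) implies (a).* Take $f_i(x)=e^{-\varepsilon v_ix}$ with $v\ge0$, and expand the logarithms of both sides of (12) as $\varepsilon\downarrow0$. The first order terms agree. The second order terms give

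$$\operatorname{Var}\Big(\sum_i\theta_iv_iY_i\Big)\le\sum_i\theta_iv_i^2\operatorname{Var}Y_i.$$

This is (13) for $v\ge0$. The general case follows because replacing each $v_i$ by $|v_i|$ does not decrease the left hand side of (13).

*(a) is equivalent to (c).* Multiplying all the $\lambda_k$ by $N$ leaves $R$ unchanged. So (a) implies (c), by (12) applied to the indicators of $\{x\le y_i\}$. The converse is Lemma 2.2. □

Taking $\theta_i=1/\kappa$, we obtain the following.

**Corollary 2.1.** *For summands with distributions (7), we have $F(y)\le\prod_iF_i(y_i)^{1/\kappa}$ for all $y$. For any given $A$ and $\lambda$, no larger exponent is valid for all the multiples $N\lambda$.*

**Remark.** By the Cauchy–Schwarz inequality, Finner's condition implies (13). Thus Theorem 2.1 contains his bound on $F$, and $\kappa\le d$.

For $m=2$ and $\theta_1,\theta_2\le1$, condition (a) reads $(\theta_1^{-1}-1)(\theta_2^{-1}-1)\ge\rho_{12}^2$. For two Poisson variables with equal means, Theorem 1.4 of [13], which covers more general functionals, requires $\rho_{12}$ in place of $\rho_{12}^2$.

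### 2.2 The lower bound

The product in (3) cannot be improved by lowering its exponents, as one sees by letting all but one of the $y_i$ tend to infinity. We therefore compare $Y$ with a dependent vector.

A 0-1 matrix is *totally balanced* if none of its submatrices is the incidence matrix of a cycle of length at least 3. Examples are interval matrices, vertex-edge incidence matrices of forests, and matrices whose columns have pairwise nested or disjoint supports. Adding unit columns preserves the property.

We use a theorem of Hoffman, Kolen and Sakarovitch [8]: the rows and columns of a totally balanced matrix can be ordered so that $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ does not occur as a submatrix.

Let $Y'=A'X'$ be a second $m$-vector of the form (2), (7), with the same $\nu$. Primes denote the quantities that belong to it.

**Theorem 2.2.** *Suppose that $A'$ is totally balanced, that $\mu_i'=\mu_i$ for all $i$, and that $\sigma'_{ij}\le\sigma_{ij}$ for all $i\ne j$. Then*

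$$F(y)\ge F'(y)\ge\prod_iF_i(y_i),\qquad y\in\mathbf Z_+^m.$$

*The second inequality is strict if $\sigma'_{ij}>0$ for some $i\ne j$.*

The proof joins the argument behind Hunter's bound for a union [9] to a comparison of Lévy measures of the kind used in [15] and [2].

*Proof.* For $I\subseteq\{1,\dots,m\}$, let $L(I)=\lambda(\bigcup_{i\in I}S_i)$, and define $L'(I)$ in the same way. We first show, by induction on $|I|$, that

$$L(I)\le L'(I). \tag{14}$$

Order $A'$ as above, and number the rows of $A$ accordingly. Let $i=\min I$, $J=I\setminus\{i\}$ and $D=S_i'\cap\bigcup_{j\in J}S_j'$. If $D$ is empty, then

$$L(I)\le L(J)+\mu_i\le L'(J)+\mu_i=L'(I).$$

Otherwise let $k=\min D$, and choose $j\in J$ with $k\in S_j'$. Every other element of $D$ belongs to $S_j'$, since the forbidden submatrix does not occur. Hence $D=S_i'\cap S_j'$, and

$$L(I)\le L(J)+\mu_i-\sigma_{ij}\le L'(J)+\mu_i-\sigma_{ij}'=L'(I).$$

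This proves (14).

Now take the two processes independent and put $Z(t)=Y(t)+Y'(1-t)$. Let $I_z=\{i\mid Z_i(t)+z>y_i\}$. If $Z(t)\le y$, then a jump $za_k$ violates this inequality exactly when $k\in\bigcup_{i\in I_z}S_i$. The same holds for the columns of $A'$. Differentiating the compound Poisson law of $Z(t)$, we obtain

$$\frac d{dt}\mathbf P(Z(t)\le y)=\mathbf E\Big[\mathbf 1\{Z(t)\le y\}\sum_z\nu_z\big(L'(I_z)-L(I_z)\big)\Big]. \tag{15}$$

This is nonnegative by (14), so $F(y)\ge F'(y)$.

Finally, apply (15) to the pair $(Y',Y^0)$ in place of $(Y,Y')$, where $Y^0$ has independent components and the same marginals. Here $L^0(I)=\sum_{i\in I}\mu_i\ge L'(I)$, which gives the second inequality. If some $\sigma'_{ij}$ with $i\ne j$ is positive, then $L^0(I)>L'(I)$ for $I=\{1,\dots,m\}$. For $t<1$ the event $Z(t)=y$ has positive probability, because $\nu_1>0$, and on this event $I_z=\{1,\dots,m\}$. The derivative is then positive. □

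If $Y$ has two dependent components, we can take for $A'$ one column joining them, with a sufficiently small parameter, together with the unit columns. So Theorem 2.2 improves (3) strictly in every dependent case. A column of ones together with the unit columns gives the following explicit bound.

**Corollary 2.2.** *Let $m\ge2$ and $\sigma=\min_{i\ne j}\sigma_{ij}$. Let $\xi(\lambda)$ denote a variable with distribution (7) and parameter $\lambda$. Then*

$$F(y)\ge\sum_{l\ge0}\mathbf P\big(\xi(\sigma)=l\big)\prod_i\mathbf P\big(\xi(\mu_i-\sigma)\le y_i-l\big).$$

Note that the sets $S_i$ need not have a common element here.

**Remark.** Total balancedness is necessary if the comparison is to hold for all subvectors of $Y'$. Suppose that $A'$ contains a cycle of length $n\ge3$, and keep only the set $I$ of its rows. Decrease the parameters of the $n$ cycle columns by a small $\varepsilon>0$. Then add a column of ones and $n$ unit columns, each with parameter $\varepsilon$. The new vector has the same marginals and no smaller covariances, but $L(I)=L'(I)+\varepsilon$. Its c.d.f. at 0 equals $\exp(-L(I)\sum_z\nu_z)$, which is smaller than that of $(Y_i')_{i\in I}$.

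### 2.3 Bounds on the optimum value

Let $\mathrm{opt}(\alpha)$ be the optimum value of (1). Let $\mathrm{opt}_\Pi(\alpha)$ be the optimum value when the probabilistic constraint is replaced by $\prod_iF_i(T_ix)\ge\alpha$, where $T_i$ is the $i$th row of $T$.

**Corollary 2.3.** *For summands with distributions (7),*

$$\mathrm{opt}_\Pi(\alpha^\kappa)\le\mathrm{opt}(\alpha)\le\mathrm{opt}_\Pi(\alpha).$$

*Proof.* By (3), which holds here by Theorem 2.2, $\prod_iF_i\ge\alpha$ implies $F\ge\alpha$. By Corollary 2.1, $F\ge\alpha$ implies $\prod_iF_i\ge\alpha^\kappa$. □

Thus the model of [12], solved at a second probability level, also bounds the true optimum from below.

## 3 The case of binomial random variables

A binomial summand is a sum of 0-1 variables with identical columns. We therefore assume that $\mathbf P(X_k=1)=p_k=1-q_k$, with $0<p_k<1$. Put $\lambda_k=-\ln q_k$, define $R$ by (8), and let $\kappa$ be its largest eigenvalue. If the $p_k$ are equal, $R$ is again the correlation matrix of $Y$. Since $R$ has unit diagonal,

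$$\sum_{i\ne j}\rho_{ij}w_iw_j\le(\kappa-1)\sum_iw_i^2\quad\text{for all }w. \tag{16}$$

Let $n_i=|S_i|$. Rows with $y_i\ge n_i$ can be deleted, and deleting rows does not increase $\kappa$. So it suffices to consider integers $0\le y_i<n_i$.

**Theorem 3.1.** *Let $X_1,\dots,X_r$ be independent 0-1 variables, and let $0\le y_i<n_i$ be integers. Let $\tau_i$ be the sum of the $n_i-y_i$ smallest of the numbers $\lambda_kq_k$, $k\in S_i$. Then*

$$\prod_iF_i(y_i)\le F(y)\le\prod_iF_i(y_i)^{1/K},\qquad K=1+\gamma(\kappa-1),$$

*where $\gamma=\max_i(\mu_i/\tau_i)^2$. If the $p_k$ are equal, one can take $\gamma=\max_in_i/(n_i-y_i)$.*

*Proof.* The first inequality is (3). For the second, let $X_k(t)$ start at 0 and jump once, to 1, after an exponential time of rate $\lambda_k$. Take these processes independent, so that $X(1)$ has the law of $X$. For $x\in\{0,1\}^r$, put

$$u_i(t,x)=\mathbf P\big((AX(1))_i\le y_i\mid X(t)=x\big),\qquad\Phi(t,x)=\prod_iu_i(t,x)^{1/K},$$

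where the conditional probability is given by the transition function.

The states that violate $Ax\le y$ form an absorbing set on which $\Phi=0$. On the other states each $u_i$ is positive and smooth in $t$. Fix such a state $x$ and a time $t<1$, and let $U=\{k\mid x_k=0\}$. With $e_k$ the $k$th unit vector, define

$$s_{ik}=\ln u_i(t,x)-\ln u_i(t,x+e_k)\in[0,\infty]$$

for $k\in S_i\cap U$, and $s_{ik}=0$ otherwise. By the backward equation,

$$\partial_t\Phi+\sum_{k\in U}\lambda_k\big(\Phi(t,x+e_k)-\Phi\big)=\Phi\sum_k\lambda_k\Big\{\frac1K\sum_i(1-e^{-s_{ik}})-\big(1-e^{-\sum_is_{ik}/K}\big)\Big\}.$$

If this is nonpositive, then $F(y)=\mathbf E\,\Phi(1,X(1))\le\Phi(0,0)$, as required. By Lemma 2.1, it is enough to verify (9) with $\theta_i=1/K$.

Fix $h>0$ and let $v_{ik}=\min(s_{ik},h)$. We will find numbers $v_i$ such that

$$v_{ik}\le v_i\ \text{ for all }k,\qquad \mu_iv_i^2\le\gamma\sum_k\lambda_kv_{ik}^2. \tag{17}$$

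Then (9) follows, since by (16) and (17)

$$\sum_k\lambda_k\Big(\sum_iv_{ik}\Big)^2\le\sum_{i,k}\lambda_kv_{ik}^2+\sum_{i\ne j}\sigma_{ij}v_iv_j\le K\sum_{i,k}\lambda_kv_{ik}^2.$$

If the $p_k$ are equal, then $v_{ik}$ has the same value $v_i$ for all $k\in S_i\cap U$. This set has at least $n_i-y_i$ elements, so (17) holds with $\gamma=\max_in_i/(n_i-y_i)$.

In the general case, fix $i$ and put $z=y_i-(Ax)_i\ge0$. For $k\in S_i\cap U$, let $B_k$ indicate that $X_k(\cdot)$ jumps in $(t,1]$. Then $\mathbf P(B_k=0)\ge q_k$. Let $W=\sum_{k\in S_i\cap U}B_k$, and define

$$\pi_k=\mathbf P(B_k=0\mid W=z),\qquad s_i=\ln\frac{\mathbf P(W\le z)}{\mathbf P(W\le z-1)}.$$

We claim that

$$q_k\pi_ks_i\le s_{ik}\le s_i,\qquad k\in S_i\cap U. \tag{18}$$

If $z=0$, then $\pi_k=1$ and $s_{ik}=s_i=\infty$. If $z\ge1$, then

$$e^{s_{ik}}=\frac{\mathbf P(W\le z)}{\mathbf P(W-B_k\le z-1)}=1+\frac{\pi_k\,\mathbf P(W=z)}{\mathbf P(W-B_k\le z-1)}.$$

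The denominator lies between $\mathbf P(W\le z-1)$ and $\mathbf P(W\le z-1)/q_k$. Hence $s_{ik}\le s_i$ and $e^{s_{ik}}-1\ge q_k\pi_k(e^{s_i}-1)$. The concavity of $\ln(1+\cdot)$ now gives (18).

Put $v_i=\min(s_i,h)$. By (18), $q_k\pi_kv_i\le v_{ik}\le v_i$. On the event $W=z$, exactly $n_i-y_i$ of the $B_k$ vanish. Therefore $\sum_{k\in S_i\cap U}\lambda_kq_k\pi_k\ge\tau_i$. By the Cauchy–Schwarz inequality,

$$\sum_k\lambda_kv_{ik}^2\ge\frac1{\mu_i}\Big(\sum_k\lambda_kv_{ik}\Big)^2\ge\frac{\tau_i^2}{\mu_i}v_i^2,$$

which proves (17). □

In the Poisson limit, where $\max_kp_k\to0$ while $y$ and the $\mu_i$ stay fixed, we have $\gamma\to1$. Thus Theorem 3.1 recovers the optimal exponent of Corollary 2.1. For equal $p_k$ we can remove the dependence on $y$.

**Theorem 3.2.** *Let $X_1,\dots,X_r$ be independent 0-1 variables with $p_k=p=1-q$ for all $k$. Then, for all $y$,*

$$F(y)\le\prod_iF_i(y_i)^{q/(8\kappa)}.$$

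*No exponent larger than $1/\kappa$ remains valid under arbitrary $N$-fold repetition of the columns of $A$.*

*Proof.* The last assertion follows from Lemma 2.2. For the first, we may assume that the $y_i$ are integers with $0\le y_i<n_i$. Let $I=\{i\mid n_i-y_i\ge qn_i/2\}$, and let $J$ be the set of the other rows. Theorem 3.1, applied to the rows in $I$, gives

$$-\sum_{i\in I}\ln F_i(y_i)\le-\frac{2\kappa}q\ln F(y). \tag{19}$$

For $i\in J$, let $V_i=\{Y_i>y_i\}$ and $\beta_i=\mathbf P(V_i)$. On $V_i$ we have $Y_i-pn_i>qn_i/2+1$. By Chebyshev's inequality,

$$\beta_i\le\frac{pqn_i}{(qn_i/2+1)^2}\le\min\Big(\frac12,\frac{4p}{qn_i}\Big).$$

If $V_i$ and $V_j$ are dependent, then $S_i$ and $S_j$ meet, so $\rho_{ij}\ge(n_in_j)^{-1/2}$. It follows that $\beta_i\beta_j\le(4p/q)\rho_{ij}\sqrt{\beta_i\beta_j}$.

For i.i.d. summands of finite variance, the correlation between any function of $Y_i$ and any function of $Y_j$ is at most $\rho_{ij}$ (Dembo, Kagan and Shepp [5] for nested sums, Yu [17] in general). Hence, for dependent pairs,

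$$\mathbf P(V_i\cap V_j)\le\beta_i\beta_j+\rho_{ij}\sqrt{\beta_i\beta_j}\le\frac4q\,\rho_{ij}\sqrt{\beta_i\beta_j}.$$

Now apply (5) to the events $V_i$, $i\in J$. By (16), $\Delta\le(4/q)(\kappa-1)\beta$, so $-\ln F(y)\ge q\beta/(4\kappa)$. Since $\beta_i\le1/2$, we have $-\ln F_i(y_i)\le(2\ln2)\beta_i$. Thus

$$-\sum_{i\in J}\ln F_i(y_i)\le-\frac{(8\ln2)\kappa}q\ln F(y). \tag{20}$$

Adding (19) and (20) proves the theorem, because $2+8\ln2<8$. □

Consequently, Corollary 2.3 holds for binomial summands with a common $p$ if $\kappa$ is replaced by $8\kappa/q$.

## 4 Numerical examples

### 4.1 Three overlapping sums

Let $Y=(X_1+X_2,\ X_2+X_3,\ X_3+X_1)$, where the $X_k$ are Poisson with mean 1, and let $y=(1,1,1)$. Here $\sigma=1$ and $\kappa=2$. The four terms of (6) are as follows.

| Product bound (3) | Corollary 2.2 | $F(y)$ | Corollary 2.1 |
|---|---|---|---|
| $27e^{-6}\approx0.067$ | $9e^{-4}\approx0.165$ | $4e^{-3}\approx0.199$ | $3^{3/2}e^{-3}\approx0.259$ |

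### 4.2 A weak common factor

Let $Y_i=X_0+X_i$ for $i=1,\dots,101$, where $X_0$ is Poisson with mean 1 and the other $X_i$ are Poisson with mean 99. Then $\kappa=2$, whereas $d=101$.

At $y_i=100$ we have $F_i(y_i)\approx0.527$. Finner's inequality, with any weights, gives no more than $F(y)\le0.527$. The bound (5) is at least $1/e$, since all pairs are dependent. Corollary 2.1 gives $F(y)<10^{-14}$.

For $\alpha=0.9$, Corollary 2.3 brackets the optimum of (1) between those of the product problems at the levels $0.81$ and $0.9$. With $d$ in place of $\kappa$, the lower level would be about $2.4\times10^{-5}$.

### 4.3 Limits in the binomial case

*Theorem 2.2 fails for binomial summands.* Let the summands be 0-1 variables with a common $p$. The vector of Section 4.1 has $F(1,1,1)=q^3+3pq^2$. The vector $Y_i'=X_0+X_i$, $i=1,2,3$, has a totally balanced matrix and the same marginals and covariances. Nevertheless, $F'(1,1,1)=q+pq^3=F(1,1,1)+qp^3$.

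*The factor $q$ in Theorem 3.2 is needed, up to a logarithm.* Take $n\ge2$ sets of size $n$ that share one element and are otherwise disjoint. Let $q=1/n$ and $y_i=n-1$. Then $\kappa<2$, $F(y)\ge1/n$ and $F_i(y_i)\le3/4$. So any valid exponent is at most $q\ln(1/q)/\ln(4/3)$.

*For unequal $p_k$, the exponent cannot depend only on $\kappa$ and $\max_kp_k$.* Let $Y_i=X_0+X_i$, with $p_0=\varepsilon$, $p_i=1/2$ and $y_i=1$ for $i=1,\dots,m$. Then $F(y)\ge1-\varepsilon$ and $\prod_iF_i(y_i)=(1-\varepsilon/2)^m$. As $\varepsilon\to0$ we have $\kappa\to1$, but any valid exponent is at most $2/m+o(1)$.

## 5 Conclusion

For Poisson summands, and for geometric summands with a common parameter, we have enclosed the joint c.d.f. between two bounds computed from the marginals and the covariances. The upper bound has the best exponents that are valid at every scale of the parameters. The lower bound is strictly better than the product whenever the sums are dependent.

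The binomial results are less complete. For a common success probability we have determined the best exponent only up to the factor $8/q$. We do not know whether the exponent $1/\kappa$ is valid for $p\le1/2$.

## References

[1] F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey, Correlation and Brascamp–Lieb inequalities for Markov semigroups, *Int. Math. Res. Not.* (2011), 2177–2216.

[2] N. Bäuerle, A. Blatter and A. Müller, Dependence properties and comparison results for Lévy processes, *Math. Methods Oper. Res.*, **67** (2008), 161–186.

[3] H. J. Brascamp and E. H. Lieb, Best constants in Young's inequality, its converse, and its generalization to more than three functions, *Adv. Math.*, **20** (1976), 151–173.

[4] W.-K. Chen, N. Dafnis and G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, *Adv. Math.*, **280** (2015), 643–689.

[5] A. Dembo, A. Kagan and L. A. Shepp, Remarks on the maximum correlation coefficient, *Bernoulli*, **7** (2001), 343–350.

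[6] H. Finner, A generalization of Hölder's inequality and some probability inequalities, *Ann. Probab.*, **20** (1992), 1893–1901.

[7] T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.*, **56** (1960), 13–20.

[8] A. J. Hoffman, A. W. J. Kolen and M. Sakarovitch, Totally-balanced and greedy matrices, *SIAM J. Algebraic Discrete Methods*, **6** (1985), 721–730.

[9] D. Hunter, An upper bound for the probability of a union, *J. Appl. Probab.*, **13** (1976), 597–603.

[10] S. Janson, Poisson approximation for large deviations, *Random Structures Algorithms*, **1** (1990), 221–229.

[11] B. Kızıldemir and N. Privault, Supermodular ordering of Poisson and binomial random vectors by tree-based correlations, *Probab. Math. Statist.*, **38** (2018), no. 2.

[12] T. Liu and A. Prékopa, Solution of probabilistic constrained stochastic programming problems with Poisson, binomial and geometric random variables, RUTCOR Research Report 29-2005.

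[13] I. Nourdin, G. Peccati and X. Yang, Restricted hypercontractivity on the Poisson space, *Proc. Amer. Math. Soc.*, **148** (2020), 3617–3632.

[14] O. Riordan and L. Warnke, The Janson inequalities for general up-sets, *Random Structures Algorithms*, **46** (2015), 391–395.

[15] G. Samorodnitsky and M. S. Taqqu, Lévy measures of infinitely divisible random vectors and Slepian inequalities, *Ann. Probab.*, **22** (1994), 1930–1956.

[16] D. Slepian, The one-sided barrier problem for Gaussian noise, *Bell System Tech. J.*, **41** (1962), 463–501.

[17] Y. Yu, On the maximal correlation coefficient, *Statist. Probab. Lett.*, **78** (2008), 1072–1075.
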